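# A short convergence proof and a correction for the smoothing majorization method for $l_2^2$-$l_p^p$ matrix minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the convergence theorem of Lu, Zhang and Wu for their smoothing majorization method. The theorem asserts sufficient decrease, boundedness of the iterates, and first-order stationarity of every accumulation point. We derive the first two assertions, under the original hypotheses, from one tangent inequality. The third is false as stated: for every problem with at least two rows and columns, it fails on an open set of initial points, for all admissible proximal parameters $\rho_k$. We give a short proof of it under the additional condition $\sum_k1/\rho_k=\infty$, which cannot be weakened as a condition on $\{\rho_k\}$ alone. A vanishing lower bound on the smoothing parameter makes this condition automatic for the original parameter rule, and so restores all three assertions.

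**Keywords:** low-rank problem; $l_2^2$-$l_p^p$ minimization; majorization method; smoothing method; counterexample

**AMS Subject Classification:** 90C26; 65K05; 15A83

## 1. Introduction

A standard non-convex model for recovering a low-rank matrix from linear measurements is

$$\min_{X\in\Re^{m\times n}}\Big\{F(X):=\frac12\|\mathcal A(X)-b\|_2^2+\frac\tau p\|X\|_p^p\Big\},\tag{1}$$

where $m\le n$, the map $\mathcal A:\Re^{m\times n}\to\Re^q$ is linear, $b\in\Re^q$, $\tau>0$ and $p\in(0,1)$. Iteratively reweighted least squares (IRLS) methods, such as those of Mohan and Fazel [10] and Lai *et al.* [7], smooth the term $\|X\|_p^p$ and replace it by a quadratic at each step. Lu, Zhang and Wu [9] proposed a related algorithm, Smajor, which optimizes over the smoothing parameter as well as the matrix. Their main result [9, Theorem 4.3] states that, if the proximal parameter dominates the weight matrix, then the smoothed objective has sufficient decrease, the iterates are bounded, and all accumulation points satisfy a first-order necessary condition of (1).

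Our analysis draws on several known ideas. Lu, Lin and Yan [8] used the concavity of a trace power to prove descent for IRLS with fixed smoothing. The underlying estimate is a case of Klein's inequality, see Carlen [5]. Non-summable step sizes are classical in gradient methods, see Bertsekas and Tsitsiklis [3]. The device of trapping the iterates by comparing their path length with the decrease of the objective appears in Absil *et al.* [1]. Polynomially decaying smoothing parameters were used by Böhm and Wright [4] and, for non-Lipschitz problems, by Wang and Chen [12].

Failures caused by the smoothing rule are known for other algorithms. Aravkin *et al.* [2] gave a counterexample and a remedy for IRLS in sparse recovery. Krämer [6] illustrated the effect of overly fast decay in log-det minimization, and Tao [11] showed that non-summability cannot be omitted for a variable-smoothing splitting method. We are not aware of another proof or an earlier correction of [9, Theorem 4.3].

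That theorem cannot be proved as printed, because its last assertion is false. What we prove is the following.

(a) Sufficient decrease and boundedness hold exactly as stated in [9]. The proof is a three-line computation, with no surrogate functions and no appeal to von Neumann's trace inequality.

(b) Stationarity holds if $\sum_k1/\rho_k=\infty$. After one change to the update of the smoothing parameter, the rule for $\rho_k$ used in [9] always satisfies this condition.

(c) Stationarity fails in some instance for each sequence with $\sum_k1/\rho_k<\infty$. For the unmodified algorithm with $m\ge2$, no admissible rule for $\rho_k$ guarantees it.

Section 2 contains two elementary inequalities for the smoothing model. Section 3 proves (a) and (b), Section 4 proves (c), and Section 5 concludes. The following notation is used throughout.

- We write $\langle X,Y\rangle:=\operatorname{Tr}(XY^{\mathrm T})$. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|$ is the operator norm.
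- The singular values of $X$ are $\sigma_1(X)\ge\dots\ge\sigma_m(X)\ge0$, and $\|X\|_p^p:=\sum_i\sigma_i^p(X)$.
- We put $f(X):=\frac12\|\mathcal A(X)-b\|_2^2$, so that $\nabla f(X)=\mathcal A^*(\mathcal A(X)-b)$.

## 2. The smoothing model

In this section, we recall the optimality condition and the smoothing function of [9], and prove the two inequalities that we need.

**Definition 2.1** ([9, Definition 2.1]) *A matrix $X$ satisfies the first-order necessary condition of (1) if the continuous function*

$$R(X):=\langle\nabla f(X),X\rangle+\tau\|X\|_p^p\tag{2}$$

*vanishes at $X$. For brevity, we then call $X$ stationary.*

For $\epsilon>0$, the smoothed objective and the weight matrix are

$$\bar F(\epsilon,X):=f(X)+\frac\tau p\operatorname{Tr}\big[(XX^{\mathrm T}+\epsilon^2I)^{p/2}\big],\qquad W(\epsilon,X):=(XX^{\mathrm T}+\epsilon^2I)^{p/2-1}.\tag{3}$$

**Lemma 2.2** *For symmetric positive definite $P,Q\in\Re^{m\times m}$,*

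$$\operatorname{Tr}Q^{p/2}\le\operatorname{Tr}P^{p/2}+\frac p2\operatorname{Tr}\big[P^{p/2-1}(Q-P)\big].\tag{4}$$

*For $X\in\Re^{m\times n}$ and $\epsilon>0$,*

$$0\le\|X\|_p^p-\langle W(\epsilon,X)X,X\rangle\le m\epsilon^p.\tag{5}$$

*Proof* For (4) we repeat the usual proof of Klein's inequality. Let $\{y_i\}$ and $\{z_j\}$ be orthonormal eigenbases of $P$ and $Q$, with eigenvalues $\lambda_i$ and $\mu_j$. Concavity of $t^{p/2}$ gives

$$\mu_j^{p/2}\le\lambda_i^{p/2}+\frac p2\lambda_i^{p/2-1}(\mu_j-\lambda_i).$$

Multiplying by $(y_i^{\mathrm T}z_j)^2$ and summing over $i,j$ yields (4).

For (5), let $\sigma\ge0$ and $s:=\sigma^2+\epsilon^2$. Then

$$\sigma^p\ge\sigma^2s^{p/2-1}=s^{p/2}-\epsilon^2s^{p/2-1}\ge\sigma^p-\epsilon^p.$$

Now sum over the singular values of $X$. ■

## 3. The majorization algorithm and its convergence

To treat the original algorithm and its correction together, we introduce a parameter $\delta\ge0$.

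**Algorithm: Smajor($\delta$).**

*Step 0:* Take $X^0\in\Re^{m\times n}$, $\epsilon_0>0$ and $\delta\in[0,\epsilon_0]$. Define $\delta_j:=\delta(j+1)^{-1/(2-p)}$ for $j\ge0$, and start with $k=0$.

*Step 1:* With $W_k:=W(\epsilon_k,X^k)$, select

$$\rho_k\ge\|W_k\|.\tag{6}$$

*Step 2:* Determine $X^{k+1}$ and $\epsilon_{k+1}$ from

$$\nabla f(X^{k+1})+\tau W_kX^k+\tau\rho_k(X^{k+1}-X^k)=0,\tag{7}$$

$$\epsilon_{k+1}=\max\Big\{\frac{\rho_k\epsilon_k}{\rho_k+\operatorname{Tr}W_k},\ \delta_{k+1}\Big\}.\tag{8}$$

Increase $k$ by one and return to Step 1.

The linear equation (7) has a unique solution, since $\mathcal A^*\mathcal A+\tau\rho_kI$ is positive definite. **Smajor(0) is exactly the algorithm of [9]:** in this case (7) and (8) are the equations [9, (29)], and (6) is the hypothesis [9, (32)].

Put $D_k:=X^{k+1}-X^k$ and $d_k:=\epsilon_k-\epsilon_{k+1}$. From (8) we have $\epsilon_k\ge\delta_k$, $0<\epsilon_{k+1}<\epsilon_k$, and

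$$\rho_kd_k\le\epsilon_{k+1}\operatorname{Tr}W_k,\quad\text{with equality if }\epsilon_{k+1}>\delta_{k+1}.\tag{9}$$

**Theorem 3.1** *Every sequence $\{(\epsilon_k,X^k)\}$ generated by Smajor($\delta$), $\delta\ge0$, has the following properties.*

(i) *The values $\bar F_k:=\bar F(\epsilon_k,X^k)$ decrease, and*

$$\bar F_{k+1}\le\bar F_k-\frac{\tau\rho_k}2\big(\|D_k\|_F^2+d_k^2\big).\tag{10}$$

(ii) *The sequence is bounded, and lies in the level set $\{(\epsilon,X):\bar F(\epsilon,X)\le F(X_0)\}$ for some matrix $X_0$.*

(iii) *If*

$$\sum_{k=0}^\infty\frac1{\rho_k}=\infty,\tag{11}$$

*then $\epsilon_k\to0$ and every accumulation point of $\{X^k\}$ is stationary.*

*Proof* (i) The matrices $P_k:=X^k(X^k)^{\mathrm T}+\epsilon_k^2I$ satisfy

$$P_{k+1}-P_k=X^kD_k^{\mathrm T}+D_k(X^k)^{\mathrm T}+D_kD_k^{\mathrm T}-d_k(\epsilon_k+\epsilon_{k+1})I.$$

By the convexity of $f$ and (4),

$$\begin{aligned}
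\bar F_{k+1}-\bar F_k&\le\langle\nabla f(X^{k+1}),D_k\rangle+\frac\tau2\operatorname{Tr}[W_k(P_{k+1}-P_k)]\\
&=\langle\nabla f(X^{k+1})+\tau W_kX^k,D_k\rangle+\frac\tau2\langle W_kD_k,D_k\rangle-\frac\tau2d_k(\epsilon_k+\epsilon_{k+1})\operatorname{Tr}W_k\\
&\le-\tau\rho_k\|D_k\|_F^2+\frac{\tau\rho_k}2\|D_k\|_F^2-\frac{\tau\rho_k}2d_k^2.
\end{aligned}$$

The last line applies (7), (6) and (9) to the three terms in turn. This is (10).

(ii) Boundedness follows from $\frac\tau p(\|X^k\|^2+\epsilon_k^2)^{p/2}\le\bar F_k\le\bar F_0$. Since $F$ is unbounded above, there is a matrix $X_0$ with $F(X_0)\ge\bar F_0$.

(iii) By (ii), there is $w>0$ such that $w\le\|W_k\|\le\min\{\rho_k,\operatorname{Tr}W_k\}$ for all $k$. If $\epsilon_k\downarrow\epsilon_\star>0$, then equality holds in (9) for large $k$, so that $d_k\ge\epsilon_\star w/\rho_k$. As $\sum_kd_k\le\epsilon_0$, this contradicts (11). Hence $\epsilon_k\to0$.

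Write (7) as $\nabla f(X^k)+\tau W_kX^k=-(\mathcal A^*\mathcal A+\tau\rho_kI)D_k$ and take the inner product with $X^k$. By (5),

$$|R(X^k)|\le C\rho_k\|D_k\|_F+\tau m\epsilon_k^p,\qquad C:=\Big(\tau+\frac{\|\mathcal A\|^2}w\Big)\sup_j\|X^j\|_F.$$

Suppose that $R(X^\star)\ne0$ at an accumulation point $X^\star$. By the continuity of $R$, there are $r,c>0$ and $K_0$ such that $\rho_k\|D_k\|_F\ge c$ whenever $k\ge K_0$ and $\|X^k-X^\star\|_F\le2r$. For these $k$,

$$\frac c{\rho_k}\le\|D_k\|_F\le\frac{\rho_k\|D_k\|_F^2}c.\tag{12}$$

Since $\bar F\ge0$, inequality (10) gives $\sum_k\rho_k\|D_k\|_F^2<\infty$. Choose $K\ge K_0$ with

$$\|X^K-X^\star\|_F\le r\quad\text{and}\quad\sum_{k\ge K}\rho_k\|D_k\|_F^2\le cr.$$

By induction, the right inequality in (12) gives $\|X^k-X^K\|_F\le r$ for all $k\ge K$. Thus (12) holds for all $k\ge K$. Summing it yields $\sum_{k\ge K}1/\rho_k\le r/c$, contrary to (11). ■

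The rule used in [9, Section 5] is $\rho_k=\nu\operatorname{Tr}W_k$ with a constant $\nu>1$. When $\delta>0$, this rule needs no further hypothesis.

**Corollary 3.2** *Let $\delta>0$, and suppose that $\|W_k\|\le\rho_k\le\nu\operatorname{Tr}W_k$ for a constant $\nu$. Then, for every problem (1) and every initial point, the iterates of Smajor($\delta$) satisfy (10) and are bounded, $\epsilon_k\to0$, and every accumulation point of $\{X^k\}$ is stationary.*

*Proof* We have $\rho_k\le\nu m\epsilon_k^{p-2}\le\nu m\delta^{p-2}(k+1)$, so (11) holds. ■

*Remark 1* Theorem 4.3 of [9] is the case $\delta=0$ of Theorem 3.1, with stationarity claimed in the absence of (11). The last step of its proof discards the term $\tau\rho_k\langle D_k,X^k\rangle$ in the limit, on the strength of $D_k\to0$. However, $\rho_k$ need not be bounded. Indeed, (6) forces $\rho_k\to\infty$ when $\epsilon_k\to0$ and $X^k$ approaches a matrix of rank less than $m$.

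## 4. Counterexamples to the original statement

In this section, we show that the gap described in Remark 1 cannot be closed. We begin with the sharpness of (11).

**Theorem 4.1** *Let $\{\rho_k\}$ be any positive sequence with $\sum_k1/\rho_k<\infty$. There are a problem (1) and a run of Smajor(0) with these parameters such that (6) holds at every step and $X^k$ converges to a non-stationary point.*

*Proof* Take $m=n=q=1$, $\mathcal A(x)=x$, $b=0$, $\tau=1$ and any $\epsilon_0>0$. Then (7) reads

$$x_{k+1}=\frac{\rho_k-W_k}{\rho_k+1}\,x_k.$$

Put $w:=\frac12\min_k\rho_k>0$ and $\gamma_k:=(\rho_k-w)/(\rho_k+1)\in(0,1)$. Since $\sum_k(1-\gamma_k)<\infty$, the product $\gamma:=\prod_k\gamma_k$ is positive. Choose $x_0>0$ with $(\gamma x_0)^{p-2}\le w$.

If $x_k\ge x_0\prod_{j<k}\gamma_j$, then $W_k\le x_k^{p-2}\le w<\rho_k$, and hence $\gamma_kx_k\le x_{k+1}\le x_k$. By induction, (6) always holds and $x_k$ decreases to some $x\ge\gamma x_0>0$. At this limit, $R(x)=x^2+x^p>0$. ■

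The failure is not confined to needlessly large $\rho_k$. For $\delta=0$, condition (6) itself stops the iterates near any rank-deficient matrix. To see this, put

$$u_k:=\big(\sigma_m^2(X^k)+\epsilon_k^2\big)^{1/2},\qquad G:=\|\mathcal A\|\sqrt{2\bar F_0}.$$

Then $\|W_k\|=u_k^{p-2}$, and (10) gives $\|\nabla f(X^k)\|\le\|\nabla f(X^k)\|_F\le G$ for all $k$.

**Lemma 4.2** *Consider any run of Smajor(0), and suppose that $4Gu_K^{1-p}\le\tau$ for some $K$. Then $\sum_k1/\rho_k<\infty$, and $X^k$ converges to a matrix $X^\star$ with $\|X^\star-X^K\|\le5u_K$.*

*Proof* Let $\theta_k:=u_k^{p-2}/\rho_k\in(0,1]$, and write (7) as

$$X^{k+1}=(I-W_k/\rho_k)X^k-E_k,\qquad E_k:=\frac{\nabla f(X^{k+1})}{\tau\rho_k}.$$

Suppose that $k\ge K$ and $u_k\le u_K$. Then $\|E_k\|\le u_k^{p-1}/(4\rho_k)=\theta_ku_k/4$. Let $y$ be a unit left singular vector of $X^k$ for $\sigma_m(X^k)$. Since $W_ky=\rho_k\theta_ky$,

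$$\sigma_m(X^{k+1})\le\|(X^{k+1})^{\mathrm T}y\|_2\le(1-\theta_k)\sigma_m(X^k)+\theta_ku_k/4.$$

Also, (8) gives $\epsilon_{k+1}\le\epsilon_k/(1+\theta_k)\le(1-\theta_k/2)\epsilon_k$. By the triangle inequality in $\Re^2$,

$$u_{k+1}\le(1-\theta_k/2)u_k+\theta_ku_k/4=u_k-\theta_ku_k/4.$$

By induction these estimates hold for all $k\ge K$, and therefore $\sum_{k\ge K}\theta_ku_k\le4u_K$.

Each singular value of $W_kX^k$ has the form $\sigma(\sigma^2+\epsilon_k^2)^{p/2-1}$ with $\sigma\ge\sigma_m(X^k)$, and so is at most $u_k^{p-1}$. Consequently, for $k\ge K$,

$$\|D_k\|\le\tfrac54\theta_ku_k,\qquad\frac1{\rho_k}=\theta_ku_k^{2-p}\le u_K^{1-p}\theta_ku_k.$$

Summing proves both claims. ■

**Theorem 4.3** *Let $m\ge2$. For every problem (1), there is a nonempty open set of initial pairs $(\epsilon_0,X^0)$ from which the matrices generated by Smajor(0) converge to a non-stationary point, for every choice of $\{\rho_k\}$ satisfying (6).*

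*Proof* Let $Z$ have rank one and $\|Z\|=1$. Since $R(tZ)=\tau t^p+O(t)$ as $t\downarrow0$, we can fix $\bar X=tZ$ and $r>0$ such that $R(X)>0$ whenever $\|X-\bar X\|\le r$.

Because $\sigma_m(\bar X)=0$, we have $u_0\to0$ as $(\epsilon_0,X^0)\to(0,\bar X)$, while $G$ stays bounded. Thus every pair sufficiently close to $(0,\bar X)$ with $\epsilon_0>0$ satisfies

$$4Gu_0^{1-p}\le\tau\quad\text{and}\quad\|X^0-\bar X\|+5u_0\le r.$$

Lemma 4.2 with $K=0$ gives a limit $X^\star$ with $R(X^\star)>0$. ■

*Example 4.4* The failure also occurs for a fully observed matrix completion problem, inside the level set $\{\bar F\le F(0)\}$. Take $m=n=2$, $p=\frac12$, $\tau=1$ and

$$f(X)=\tfrac12\|X-\operatorname{Diag}(4,0)\|_F^2,\qquad X^0=\operatorname{Diag}(2,0),\qquad\epsilon_0=1/256.$$

Here $\|\mathcal A\|=1$ and $\bar F_0=2+2(4+\epsilon_0^2)^{1/4}+\frac18<8=F(0)$. Hence $G<4$ and $4Gu_0^{1/2}<1$. By (7), all iterates have the form $\operatorname{Diag}(x_k,0)$. For every admissible $\{\rho_k\}$, Lemma 4.2 shows that Smajor(0) converges to $X^\star=\operatorname{Diag}(x,0)$ with $|x-2|\le5/256$. At this point,

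$$R(X^\star)=x(x-4)+\sqrt x\le x(x-3)<0.$$

*Remark 2* If $\delta=0$ and (11) holds, then all accumulation points have rank $m$. Otherwise Theorem 3.1 would give $\liminf_ku_k=0$, and Lemma 4.2 would contradict (11). For low-rank recovery, the relevant correction is therefore Corollary 3.2, which has no restriction on the rank.

## 5. Concluding remarks

The descent and boundedness assertions of [9, Theorem 4.3] follow directly from the update equations and the tangent inequality for $t^{p/2}$. The stationarity assertion is false in its original generality, because near a rank-deficient matrix the step sizes $1/\rho_k$ can be forced to be summable. It holds whenever they are not summable, and the lower bound in (8) guarantees this without changing the matrix update, the rule for $\rho_k$, or the constant in the descent inequality. The experiments in [9] also use continuation in $\tau$ and truncated singular value decompositions, so our counterexamples do not contradict the numerical results reported there.
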